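\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lsize}{\lambda_{\mathrm{size}}}
\newcommand{\lord}{\lambda_{\mathrm{ord}}}
\newenvironment{algo}[1]{\begin{quote}\underline{#1}:\begin{enumerate}[1.]\setlength{\itemsep}{0pt}}{\end{enumerate}\end{quote}}

\title{Asymptotically Optimal Robustness-Consistency Trade-offs\\ for Randomized Non-clairvoyant Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider non-clairvoyant scheduling with predicted job sizes, where the objective is total completion time. Wei and Zhang (NeurIPS '20) showed that consistency and robustness are in conflict in this problem, and Benomar and Perchet (2026) found the exact deterministic trade-off. At consistency $1+\lambda$, the best known algorithms, deterministic or randomized, have robustness of order $\lambda^{-1/2}$. We prove that the optimal robustness of randomized algorithms is
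\[
(1+o(1))\Bigl(\frac{3}{40\lambda}\Bigr)^{1/3}\qquad\text{as }\lambda\to0,
\]
by giving an algorithm and a lower bound that agree in the leading constant. We also improve the best known consistency at every robustness $\gamma\ge2$. In particular, consistency $1.308$ is compatible with the optimal robustness $2$, where deterministic algorithms cannot have consistency below $2$. Finally, we show that the exponent is still $1/3$ when only the order of the jobs is predicted, but that the constant is then strictly worse.
\end{abstract}

\section{Introduction}
A scheduler rarely knows how long its jobs will take, but it can often obtain estimates from a model trained on past workloads. If the estimates are right, running the shortest job first is optimal. If they are wrong, the same rule may leave many short jobs waiting behind a long one. Round-robin avoids this risk by ignoring the estimates, and its total completion time is always within a factor $2$ of optimal~\cite{MPT}.

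The framework of learning-augmented algorithms~\cite{LV,KPS} asks how much of both guarantees a single algorithm can have. Its \emph{consistency} is its competitive ratio on correct predictions, and its \emph{robustness} is its competitive ratio on arbitrary ones. For scheduling, Kumar, Purohit and Svitkina~\cite{KPS} obtained consistency $1+\lambda$ with robustness $2+1/\lambda$. Wei and Zhang~\cite{WZ} solved the deterministic problem for two jobs. For $n$ jobs they proved that a $(1+\lambda)$-consistent deterministic algorithm has robustness at least
\[
\frac{n+n(n+1)\lambda}{1+\lambda(n+1)(n+2)/2},
\]
which is about $(2\lambda)^{-1/2}$ for small $\lambda$ and the worst $n$.

The deterministic problem, in the worst case over $n$, was settled in 2026. Li, Christianson and Li~\cite{LCL} and Benomar and Perchet~\cite{BP} showed that the optimal robustness is $(1+o(1))\lambda^{-1/2}$, and the latter determined the whole curve. Benomar and Perchet also gave a randomized algorithm with robustness $(3\lambda)^{-1/2}+O(1)$. They left open what the optimal randomized trade-off is, and whether randomization helps when only the order of the jobs is predicted.

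This paper answers the first question asymptotically and the second in full.
\begin{enumerate}[(i)]
\item With predicted sizes, the optimal randomized robustness is $(1+o(1))(3/(40\lambda))^{1/3}$. A second, simpler algorithm improves on the known trade-offs at every robustness $\gamma\ge2$.
\item With a predicted order, randomization beats the deterministic optimum at every $\gamma\ge2$. The optimal robustness is again $\Theta(\lambda^{-1/3})$, with a larger constant than in (i).
\end{enumerate}
The reason for the new exponent is that a deterministic scheduler must spread its hedging over the waiting jobs, since the adversary knows which of them it will examine. A randomized scheduler can test the prediction on a small sample.

\subsection{Our results}
There are $n$ jobs with unknown sizes $x_1,\dots,x_n>0$, to be scheduled preemptively on one machine so as to minimize the sum of their completion times. A \emph{size prediction} is a positive vector $y$, and it is correct if $y=x$. An \emph{order prediction}~\cite{LM} is a permutation of the jobs, and it is correct if it lists them by non-decreasing size. Let $\lsize(\gamma)$ and $\lord(\gamma)$ be the infimum of all $\lambda$ for which some randomized algorithm with the respective prediction is $(1+\lambda)$-consistent and $\gamma$-robust for every $n$. Robustness below $2$ is impossible even with randomization~\cite{MPT}, so we take $\gamma\ge2$ throughout.

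\paragraph{Size predictions.} The main result determines $\lsize$ up to lower-order terms.

\begin{theorem}[Asymptotically tight trade-off for size predictions]\label{thm:main}
As $\gamma\to\infty$,
\[
\lsize(\gamma)=\frac{3}{40\,\gamma^3}\left(1+O\Bigl(\frac{\log\gamma}{\sqrt\gamma}\Bigr)\right).
\]
\end{theorem}
The best previous upper bound was $(1+o(1))/(3\gamma^2)$~\cite{BP}. We know of no previous lower bound, since those of \cite{WZ,LCL,BP} concern deterministic algorithms.

The next result has no error terms. Here and below,
\[
\rho=\rho(\gamma)=1-e^{-2/(e\gamma)},\qquad\text{so that}\qquad \rho<\frac{2}{e\gamma}\quad\text{and}\quad\rho<0.308 .
\]

\begin{theorem}[Explicit trade-off for size predictions]\label{thm:size}
For every $\gamma\ge2$, we have $\lsize(\gamma)\le\rho/(\gamma-1)^2$.
\end{theorem}

To compare, Theorems 1.1 and 1.2 of \cite{BP} state that for $\gamma>2$ the optimal deterministic consistency, with either kind of prediction, is
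\begin{equation}\label{eq:det}
c(\gamma)=\gamma\left(1-\Bigl(1-\frac{\gamma+2}{\gamma^2}\Bigr)^{\gamma/(\gamma+2)}\right).
\end{equation}
Theorem 1.3 of \cite{BP} states that for $r\ge(\sqrt{10}-3)/2$,
\begin{equation}\label{eq:rt}
\lsize(2+r)\le\varepsilon(r):=\int_0^1\frac{v^2\,dv}{v^2+3rv+r^2}.
\end{equation}
Theorem~\ref{thm:size} is strictly better than both over their entire ranges (Appendix~\ref{apx:compare}).

\paragraph{Order predictions.} The cubic rate does not require numerical predictions.

\begin{theorem}[Trade-off for order predictions]\label{thm:ord}
For every $\gamma\ge2$, we have $\lord(\gamma)\le4\rho/\gamma^2<8/(e\gamma^3)$. Conversely, $\lord(\gamma)\ge(1-o(1))\cdot3/(20\gamma^3)$ as $\gamma\to\infty$.
\end{theorem}
The upper bound is below $c(\gamma)-1$ for every $\gamma>2$ (Appendix~\ref{apx:compare}). At $\gamma=2$ it gives consistency $2-e^{-1/e}<1.308$, whereas $c(\gamma)\to2$ as $\gamma\downarrow2$. The lower bound is twice the value in Theorem~\ref{thm:main}. Thus the two kinds of prediction, which give the same deterministic trade-off, give different randomized ones.

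\subsection{Related work}
The closest work is that of Benomar and Perchet~\cite{BP}. Like them, we account for cost by levels of received processing. Their randomized algorithm runs round-robin on all jobs up to a random level, follows the prediction, and falls back to a prediction-free rule at the first error. This two-stage design comes from \cite{WZ} and is also developed in \cite{LCL}. We use the same fallback idea, and the level $L$ in Section~\ref{sec:size} is defined essentially as in \cite{BP}.

Prediction-Drift Round Robin~\cite{Ano}, as described in \cite{BP,TLS}, is a deterministic rule that keeps all waiting jobs at a fraction $\theta$ of the progress of the preferred job. It is $(1+\theta)$-consistent and $\min\{2/\sqrt\theta,\,2+1/\sqrt\theta\}$-robust. Our algorithm for order predictions is in essence this rule applied to a random subset of the jobs. The factor $2/\sqrt\theta$ in its analysis also appears in \cite{JSSW,TLS}.

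Sampling jobs to assess a prediction is an idea used in \cite{IKMP,EKMM,BCLS}. For example, Benomar, Cosson, Lindermayr and Schl\"oter~\cite{BCLS} match the better of round-robin and the predicted order up to an additive $O(n^{5/3}\max_jx_j)$. That term can be much larger than the optimal cost. The guarantees here are multiplicative and hold on all instances.

\subsection{Preliminaries and notations}
All jobs are present at time $0$. The machine may be shared at rates summing to at most $1$, and a size is revealed only when the job completes. A randomized algorithm is a distribution over deterministic ones, and the instance is fixed before the random choices are made. We write $\ALG$ for the algorithm's total completion time and $\OPT$ for the optimum. An algorithm is $(1+\lambda)$-consistent if $\E[\ALG]\le(1+\lambda)\OPT$ whenever the prediction is correct, and $\gamma$-robust if $\E[\ALG]\le\gamma\,\OPT$ always.

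Jobs are numbered in predicted order, so $y_1\le\dots\le y_n$ for size predictions, and we put $y_0=0$. A \emph{mismatch} occurs when a job $j$ completes with less than $y_j$ processing, or receives $y_j$ processing without completing.

For a \emph{level} $h\ge0$ let $m(h)=|\{j:x_j>h\}|$. Running the shortest job first is optimal, so
\begin{equation}\label{eq:opt}
\OPT=\sum_jx_j+\sum_{i<j}\min\{x_i,x_j\}=\frac12\int_0^\infty\bigl(m(h)^2+m(h)\bigr)\,dh .
\end{equation}
We write $\|\cdot\|$ for the norm of $L^2(0,\infty)$. If $d(i,j)$ is the processing that job $i$ has received when job $j$ completes, then
\begin{equation}\label{eq:pairs}
\ALG\ge\sum_jx_j+\sum_{i<j}\bigl(d(i,j)+d(j,i)\bigr),
\end{equation}
with equality if the machine never idles. Also, $\ALG$ is the integral over time of the number of unfinished jobs. The \emph{cost} of a time period is its contribution to this integral.

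\section{The Asymptotic Trade-off}
In this section we prove Theorem~\ref{thm:main}. The lower bound comes first, because its hard instance tells us how the algorithm should sample.

\subsection{Randomized Lower Bound}
The prediction says that about $2\gamma$ jobs have nearly equal sizes. In truth the first job is long and all the others are tiny. A robust algorithm must discover this early with constant probability, and it can only do so by completing a tiny job. Work done early on job $j$ delays $j-1$ jobs if the prediction is correct. We therefore draw the size of job $j$ uniformly from an interval of length proportional to $1/(j-1)$, so that a unit of discovery probability has the same price on every job.

\begin{lemma}[Lower bound]\label{lem:lower}
As $\gamma\to\infty$,
\[
\lsize(\gamma)\ge\frac{3}{40\gamma^3}\Bigl(1-O\Bigl(\frac{\log\gamma}{\gamma}\Bigr)\Bigr)
\qquad\text{and}\qquad
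\lord(\gamma)\ge\frac{3}{20\gamma^3}\Bigl(1-O\Bigl(\frac{\log\gamma}{\gamma}\Bigr)\Bigr).
\]
\end{lemma}
\begin{proof}
Fix a $(1+\lambda)$-consistent and $\gamma$-robust algorithm. Let
\[
n=\lceil2\gamma\rceil,\qquad b=\frac{6}{5n},\qquad b_j=\frac{b}{j-1}\quad(2\le j\le n),\qquad \xi=\sum_{j=2}^nb_j=O\Bigl(\frac{\log n}{n}\Bigr).
\]
For $t\in(0,1]$ let $x^t$ be the instance with $x^t_1=t$ and $x^t_j=x^t_{j-1}+b_j$. The algorithm receives the size prediction $y=x^1$ or the order prediction $1,\dots,n$. Let $p_j(t)$ be the processing it gives to job $j$ by time $t\le1$ on the instance $x^1$, where nothing completes before time $1$. For fixed random choices and this prediction, its run on any instance follows the functions $p_j$ until the first completion.

We first use consistency. On $x^t$ no job completes before time $t$. Let $i<j$. If $i$ completes no later than $j$, then $d(i,j)=x_i^t$ and $d(j,i)\ge p_j(t)$. Otherwise $d(j,i)=x^t_j\ge x^t_i+b_j$. By \eqref{eq:opt} and \eqref{eq:pairs},
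\[
\ALG(x^t)-\OPT(x^t)\ge\sum_{j=2}^n(j-1)\min\{p_j(t),b_j\}=b\sum_{j=2}^n\min\Bigl\{\frac{p_j(t)}{b_j},1\Bigr\}.
\]
Let $F(t)$ be the expectation of the last sum. Whenever the prediction is correct for $x^t$, we obtain
\[
F(t)\le\frac{\lambda}{b}\OPT(x^t)\le\frac{\lambda n(n+1)}{2b}(t+\xi).
\]
For the order prediction this holds for every $t$. For the size prediction it holds at $t=1$, and $F$ is non-decreasing. Hence, with $\tau=1$ for sizes and $\tau=1/2$ for the order,
\begin{equation}\label{eq:F}
\int_0^1F(t)\,dt\le\frac{\lambda n(n+1)}{2b}(\tau+\xi).
\end{equation}

We now use robustness. Let $X_1=1$, and let $X_j$ be uniform on $(0,b_j]$ for $j\ge2$, independently of each other and of the algorithm. Some job of $X$ is complete at time $t<1$ only if $X_j\le p_j(t)$ for some $j\ge2$. By the union bound this has probability at most $F(t)$, so
\[
\E[\ALG(X)]\ge n\Bigl(1-\int_0^1F(t)\,dt\Bigr).
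\]
For $2\le i<j$ we have
\[
\E\min\{X_i,X_j\}=\int_0^{b_j}\Bigl(1-\frac h{b_i}\Bigr)\Bigl(1-\frac h{b_j}\Bigr)dh=\frac{b}{2(j-1)}-\frac{b(i-1)}{6(j-1)^2}.
\]
The sum of this over $2\le i<j$ is $\frac{5b}{12}\cdot\frac{j-2}{j-1}$. Therefore \eqref{eq:opt} gives
\[
\E[\OPT(X)]\le1+2\sum_{j=2}^n\E[X_j]+\frac{5bn}{12}=\frac32+\xi .
\]
Averaging the robustness guarantee over $X$ and using $\gamma\le n/2$, we find $\int_0^1F\ge\frac14-\frac\xi2$. Together with \eqref{eq:F}, this yields
\[
\lambda\ge\frac{b(1-2\xi)}{2n(n+1)(\tau+\xi)}=\frac{3}{5\tau n^3}\Bigl(1-O\Bigl(\frac{\log n}{n}\Bigr)\Bigr).
\]
Substituting $n=\lceil2\gamma\rceil$ proves both claims.
\end{proof}

\subsection{A Matching Upper Bound}\label{sec:upper}
The algorithm follows the predicted order and occasionally \emph{probes} a random later job by running it briefly. It has a parameter $g\ge100$, which will be the leading term of its robustness. Put
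\[
\delta=g^{-1/2},\qquad T=g^{1/2},\qquad \eta=-\ln(1-2/g).
\]

\paragraph{Probes.} A probe is specified by a relative position $u$ and a relative length $v$. Define
\[
Q(v)=\int_0^1\max\{1-uv,0\}\,du=\begin{cases}1-v/2,&0\le v\le1,\\ 1/(2v),&v\ge1.\end{cases}
\]
In the hard instance above, $Q(v)$ is the limiting fraction of jobs larger than $vb/n$. Let $\mu$ be the distribution with density $Q(v)/Z$ on the region
\[
\{(u,v):0<u\le1,\ 0<v\le T,\ uv\le1\},
\]
where $Z$ is the normalizing constant.

\paragraph{Blocks.} Predicted sizes may span many scales, so one probe is not enough. Let $N_k=n-k+1$. Draw $\sigma$ uniformly from $[0,\delta)$, and for $i\in\mathbb Z$ define the \emph{block}
\[
B_i=\{k\in\{1,\dots,n\}:\ \sigma+i\delta\le\ln N_k<\sigma+(i+1)\delta+\eta\}.
\]
A non-empty block is an interval $\{s,\dots,t\}$ of jobs. We associate with it the quantities
\[
N=N_s,\qquad N'=n-t,\qquad D=y_t-y_{s-1},\qquad q=1-\frac{g}{2N},\qquad w=\frac{5q^2D}{6Z^2g^2}.
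\]
The block is \emph{active} if $N>g/2$ and $D>0$. Active blocks have $N'\ge1$, by \eqref{eq:Nprime} below.

\begin{algo}{\texttt{Probe-Schedule}$(y,g)$}
\item Draw $\sigma$ and form the blocks.
\item For $k=1,\dots,n$:
\begin{enumerate}[(a)]
\item For each active block whose first job is $k$, independently with probability $q$, draw $(u,v)\sim\mu$ and run job $J=t+\lceil uN'\rceil$ for $wv$ units of time.
\item Run job $k$ alone until it completes. We call this the \emph{turn} of job $k$.
\end{enumerate}
\item As soon as a mismatch occurs, abandon step 2 and finish with round-robin.
\end{algo}

\begin{lemma}[Upper bound]\label{lem:upper}
For all sufficiently large $g$, \texttt{Probe-Schedule} is $(g+7\sqrt g)$-robust and $(1+\lambda)$-consistent with
\[
\lambda\le\frac{3}{40g^3}\Bigl(1+O\Bigl(\frac{\log g}{\sqrt g}\Bigr)\Bigr).
\]
\end{lemma}

The full proof is in Appendix~\ref{apx:upper}. Here is the source of the constant. The value of $w$ is chosen so that, by Cauchy--Schwarz, a probe is likely to expose a mismatch unless the later jobs are large enough to pay for the delay they suffer. On a correct prediction, the probe of a block adds about $\frac8{45}q^3ND/g^2$ to the expected cost, while the block accounts for about $N^2D/2$ of $\OPT$. The ratio of the two is largest at $N=2g$, as in the lower bound, and there it equals $3/(40g^3)$.

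Theorem~\ref{thm:main} follows from Lemma~\ref{lem:lower} and from Lemma~\ref{lem:upper} applied with $g+7\sqrt g=\gamma$.

\section{Trade-offs for Every Robustness}
The lower-order terms in Lemma~\ref{lem:upper} are too large when $\gamma$ is small. We now give an algorithm that works for all $\gamma\ge2$ and both kinds of prediction.

It takes a \emph{pace} $\varphi$, which is a continuous, non-decreasing, piecewise linear function with $0\le\varphi(h)\le h$. The \emph{leader} is the first unfinished job in the predicted order. The fallback rule is Shortest Elapsed Time First (SETF), which shares the machine equally among the unfinished jobs that have received the least processing.

\begin{algo}{\texttt{Marked-Schedule}$(\varphi,\gamma)$}
\item Mark each job independently with probability $\rho(\gamma)$. Set $\ell=0$.
\item While jobs remain, let $k$ be the leader and apply the first applicable rule.
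\begin{enumerate}[(a)]
\item If $k$ has received less than $\ell$, run it alone until it completes or has received $\ell$.
\item If some job after $k$ is complete, switch permanently to SETF.
\item Raise $\ell$ continuously until some job completes. While doing so, use the whole machine to keep the processing of $k$ equal to $\ell$ and that of each marked job after $k$ equal to $\varphi(\ell)$.
\end{enumerate}
\end{algo}
With size predictions, we also switch to SETF at the first mismatch. Before the switch, no job has received more than $\ell$. Moreover, each job after the leader has received exactly $\varphi(\ell)$ if it is marked, and nothing otherwise.

\begin{lemma}[Correct predictions]\label{lem:mcons}
If the prediction is correct, then $\E[\ALG]\le\OPT+\rho\sum_{i<j}\varphi(x_i)$.
\end{lemma}
\begin{proof}
Here $x_1\le\dots\le x_n$ and there is no mismatch. If the leader has received $\ell$ and is unfinished, then all later jobs are larger than $\ell$ and hence unfinished. So the algorithm never switches. Let $i<j$. Until $i$ completes, the leader is one of $1,\dots,i$, and thus $\ell\le x_i$. Therefore $d(j,i)\le\varphi(x_i)$ if $j$ is marked, and $d(j,i)=0$ otherwise. Since $d(i,j)\le x_i$, the claim follows from \eqref{eq:opt} and equality in \eqref{eq:pairs}.
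\end{proof}

For robustness we charge the cost to levels. For $h<x_j$, let $U_j(h)$ be the number of unfinished jobs at the last moment when job $j$ has received exactly $h$. The machine never idles, so
\begin{equation}\label{eq:levels}
\ALG=\int_0^\infty W(h)\,dh,\qquad\text{where }W(h)=\sum_{j:\,x_j>h}U_j(h).
\end{equation}
If $m(h)\ge1$, let $k(h)$ be the first job of size greater than $h$, and put
\[
M(h)=|\{j\ge k(h):x_j>\varphi(h)\}|.
\]
Note that $M(h)\ge m(h)$.

\begin{lemma}[Cost of a level]\label{lem:level}
For any instance, any prediction, and any $h$ with $m(h)\ge1$,
\[
\E[W(h)]\le m(h)\bigl(M(h)+\gamma/2\bigr).
\]
In a run where $\ell$ never exceeds $h$, we have $W(h)\le m(h)^2$.
\end{lemma}
\begin{proof}
Let $S=\{i>k(h):x_i\le\varphi(h)\}$, a set that does not depend on the marks. Fix $j$ with $x_j>h$. There are two cases.
\begin{enumerate}[(i)]
\item Job $j$ passes level $h$ under SETF. Then every unfinished job has received at least $h$ and so has size greater than $h$. Hence $U_j(h)\le m(h)\le M(h)$. If $\ell$ never exceeds $h$, only this case occurs, which gives the second claim.
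\item Job $j$ passes level $h$ before the switch. Then $\ell$ passes $h$, under rule (c), no later than $j$ does. At that moment the leader is unfinished and has received $h$, and all earlier jobs have completed with at most $h$. So the leader is $k(h)$. Each marked job after it has received $\varphi(h)$ and is unfinished. It follows that no job of $S$ is marked, and that $U_j(h)\le n-k(h)+1=M(h)+|S|$.
\end{enumerate}
Consequently
\[
\E[U_j(h)]\le M(h)+|S|(1-\rho)^{|S|}\le M(h)+\max_{z\ge0}ze^{-2z/(e\gamma)}=M(h)+\gamma/2 .
\]
Summing over the $m(h)$ choices of $j$ finishes the proof.
\end{proof}

\subsection{Order Predictions}
\begin{proof}[Proof of Theorem~\ref{thm:ord}]
The lower bound is part of Lemma~\ref{lem:lower}. For the upper bound take $\varphi(h)=\theta h$ with $\theta=4/\gamma^2\le1$. Lemma~\ref{lem:mcons} and \eqref{eq:opt} give consistency $1+\rho\theta$. Since $M(h)\le m(\theta h)$, Lemma~\ref{lem:level} and Cauchy--Schwarz give
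\[
\E[\ALG]\le\int_0^\infty m(h)m(\theta h)\,dh+\frac\gamma2\int_0^\infty m
\le\frac{\|m\|^2}{\sqrt\theta}+\frac\gamma2\int_0^\infty m=\gamma\,\OPT.\qedhere
\]
\end{proof}

\subsection{Size Predictions}\label{sec:size}
With sizes, the algorithm can decide in advance how far to run the marked jobs and do this work early.

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $\nu(h)=|\{j:y_j>h\}|$ and $\theta=1/(\gamma-1)^2$. Choose $L\in(0,y_n]$ with $\int_0^L\nu^2=\theta\|\nu\|^2$, and take $\varphi(h)=\min\{h,L\}$. If $x=y$, then
\[
\sum_{i<j}\varphi(y_i)=\int_0^L\binom{\nu(h)}2dh\le\frac\theta2\|\nu\|^2\le\theta\,\OPT,
\]
so Lemma~\ref{lem:mcons} gives consistency $1+\rho\theta$.

For robustness, let $K$ be the first job with $x_K\ne y_K$, or $K=n$ if there is none. Put $h^*=\max_{k\le K}\min\{x_k,y_k\}$. Before the switch, no job after $K$ becomes the leader and no job exceeds its predicted size. Hence $\ell\le h^*$, and $W(h)\le m(h)^2$ for $h\ge h^*$. For $h\le L$ we have $M(h)=m(h)$.

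It remains to treat the levels in $I=\{h:L<h<h^*\}$. Fix $h\in I$. Some $k\le K$ has $\min\{x_k,y_k\}>h$, and all jobs before $K$ are predicted correctly. So $k(h)\le K$, and $k(h)$ is also the first job with predicted size greater than $h$. In particular $M(h)\le\nu(h)$. For $s\le L$, exactly $\nu(s)-\nu(h)$ of the jobs before $k(h)$ are larger than $s$, and at least $M(h)$ of the other jobs are. Thus
\[
m(s)\ge\nu(s)-\nu(h)+M(h)\ge\frac{M(h)}{\nu(h)}\,\nu(s).
\]
Let $A=\int_0^Lm^2$. Squaring and integrating over $s\le L$ gives $M(h)^2\le A\,\nu(h)^2/(\theta\|\nu\|^2)$. Integrating over $h\in I$ then gives
\[
\int_IM^2\le\frac{1-\theta}{\theta}A=\gamma(\gamma-2)A .
\]
On $I$ we use $mM\le\frac\gamma2m^2+\frac1{2\gamma}M^2$. By \eqref{eq:levels}, Lemma~\ref{lem:level} and $\gamma\ge2$,
\[
\E[\ALG]\le\frac\gamma2\int_0^\infty m+A+\frac\gamma2\int_L^\infty m^2+\frac{\gamma-2}{2}A=\gamma\,\OPT.\qedhere
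\]
\end{proof}

\section{Conclusion}
Randomization reduces the consistency loss needed for robustness $\gamma$ from order $\gamma^{-2}$ to order $\gamma^{-3}$, and with predicted sizes the optimal leading constant is $3/40$.

The exact randomized trade-off at a fixed $\gamma$, including $\gamma=2$, remains open. So does the leading constant for order predictions, where our bounds are $3/20$ and $8/e$. Finally, our algorithms give up on the prediction once they see an error. It would be useful to obtain the same trade-off with a cost that degrades gradually in the size of the error.

\begin{thebibliography}{BCLS25}
\bibitem[Ano26]{Ano} Anonymous. Submission to ICLR 2027 introducing Prediction-Drift Round Robin, 2026. Cited as described in \cite{BP,TLS}.
\bibitem[BCLS25]{BCLS} Z.~Benomar, R.~Cosson, A.~Lindermayr, and J.~Schl\"oter. Non-clairvoyant scheduling with progress bars. arXiv:2509.19662.
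\bibitem[BP26]{BP} Z.~Benomar and V.~Perchet. Pareto-optimal non-clairvoyant scheduling with predictions. arXiv:2610.32503.
\bibitem[EKMM24]{EKMM} M.~Eli\'a\v{s}, H.~Kaplan, Y.~Mansour, and S.~Moran. Learning-augmented algorithms with explicit predictors. In \emph{NeurIPS}, 2024.
\bibitem[IKMP21]{IKMP} S.~Im, R.~Kumar, M.~Montazer Qaem, and M.~Purohit. Non-clairvoyant scheduling with predictions. In \emph{SPAA}, 2021.
\bibitem[JSSW25]{JSSW} S.~J\"ager, G.~Sagnol, D.~Schmidt genannt Waldschmidt, and P.~Warode. Competitive kill-and-restart and preemptive strategies for non-clairvoyant scheduling. \emph{Mathematical Programming}, 210:457--509, 2025.
\bibitem[KPS18]{KPS} R.~Kumar, M.~Purohit, and Z.~Svitkina. Improving online algorithms via ML predictions. In \emph{NeurIPS}, 2018.
\bibitem[LCL26]{LCL} S.~Li, N.~Christianson, and T.~Li. Near-optimal consistency-robustness bounds for non-clairvoyant scheduling. arXiv:2610.29037.
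\bibitem[LM22]{LM} A.~Lindermayr and N.~Megow. Permutation predictions for non-clairvoyant scheduling. In \emph{SPAA}, 2022.
\bibitem[LV18]{LV} T.~Lykouris and S.~Vassilvitskii. Competitive caching with machine learned advice. In \emph{ICML}, 2018.
\bibitem[MPT94]{MPT} R.~Motwani, S.~Phillips, and E.~Torng. Nonclairvoyant scheduling. \emph{Theoretical Computer Science}, 130(1):17--47, 1994.
\bibitem[TLS26]{TLS} M.~Tu, A.~Liu, and M.~Z.~J.~Shen. Robustness from execution structure in learning-augmented non-clairvoyant scheduling. arXiv:2612.50772.
\bibitem[WZ20]{WZ} A.~Wei and F.~Zhang. Optimal robustness-consistency trade-offs for learning-augmented online algorithms. In \emph{NeurIPS}, 2020. arXiv:2010.11443.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:upper}}\label{apx:upper}
We use the notation of Section~\ref{sec:upper}. The symbols $s,t,N,N',D,q,w,J$ always refer to the block under discussion. We regard the random choices of all blocks as drawn in advance.

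\paragraph{Basic estimates.}
For fixed $v\le T$, the variable $u$ ranges over $(0,\min\{1,1/v\}]$. Direct integration gives
\begin{align*}
Z&=\int_0^1\Bigl(1-\frac v2\Bigr)dv+\int_1^T\frac{dv}{2v^2}=\frac54-\frac\delta2\ge1,\\
Z\,\E_\mu[uv]&=\int_0^1\frac v2\Bigl(1-\frac v2\Bigr)dv+\int_1^T\frac{dv}{4v^2}\le\frac16+\frac14=\frac5{12},\\
Z\,\E_\mu[v]&=\int_0^1v\Bigl(1-\frac v2\Bigr)dv+\int_1^T\frac{dv}{2v}=\frac13+\frac{\ln T}{2}\le\ln g,\\
\|Q\|^2&=\frac7{12}+\frac14=\frac56 .
\end{align*}
Since $Z\ge1$, every probe has length $wv\le DT/g^2$.

Because $g\ge100$, we have $\delta\le1/10$ and $\eta\le3/g\le\delta/2$. Each job therefore lies in at most two blocks, and in $1+\eta/\delta\le1+3\delta$ blocks in expectation over $\sigma$. In an active block, $N_t\ge e^{-\delta-\eta}N$ and $1<2N/g$. So every job $k$ of the block satisfies
\begin{equation}\label{eq:Nprime}
N_k>N'=N_t-1\ge(1-\delta-\eta-2/g)N\ge(1-2\delta)N .
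\end{equation}

\paragraph{Detection.}
Say that an active block \emph{passes} if its probe is skipped or $x_J>wv$.

\begin{lemma}\label{lem:detect}
Fix $\sigma$.
\begin{enumerate}[(i)]
\item The total length of the probes of any job $j$ is less than $y_j$.
\item If an active block does not pass, then no job $k\ge s$ gets its turn.
\item For an active block $B$, let $m_B(h)=|\{j>t:x_j>h\}|$. Then
\[
N\cdot\Pr[B\text{ passes}]\le\frac g2+\frac{g}{1-2\delta}\cdot\frac{\|m_B\|}{\sqrt D}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Only blocks with $t<j$ can probe $j$. We have $D=\sum_{k=s}^t(y_k-y_{k-1})$, and each $k$ lies in at most two blocks. So the values $D$ of these blocks sum to at most $2y_j$, and the probes have total length at most $2y_jT/g^2<y_j$.

(ii) Unless a mismatch occurred earlier, job $J$ completes during the probe. By (i) it has then received less than $y_J$, which is a mismatch. Either way, step 2 ends before the turn of $s$.

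(iii) For fixed $v$, the set of $u\in(0,1]$ with $x_J>wv$ has measure $m_B(wv)/N'$. By Cauchy--Schwarz and the choice of $w$,
\[
\Pr_\mu[x_J>wv]\le\frac1{ZN'}\int_0^\infty Q(v)\,m_B(wv)\,dv\le\frac{\sqrt{5/6}\;\|m_B\|}{ZN'\sqrt w}=\frac{g\,\|m_B\|}{qN'\sqrt D}.
\]
The block passes with probability $g/(2N)+q\Pr_\mu[x_J>wv]$. Now apply \eqref{eq:Nprime}.
\end{proof}

\paragraph{Consistency.}
Let $x=y$. By Lemma~\ref{lem:detect}(i), every job completes in its turn, and there is no mismatch. The completion time of job $k$ is $y_1+\dots+y_k$ plus the total length of the earlier probes of jobs after $k$. A probe is counted in this way for the jobs $s,\dots,J-1$. Their number is
\[
J-s=(N-N')+\lceil uN'\rceil-1\le(2\delta+u)N .
\]
Given $\sigma$, an active block therefore contributes to $\E[\ALG]-\OPT$ at most
\[
qNw\bigl(\E_\mu[uv]+2\delta\,\E_\mu[v]\bigr)
\le\frac{5q^3ND}{6Z^2g^2}\Bigl(\frac5{12Z}+2\delta\ln g\Bigr)
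=\bigl(1+O(\delta\log g)\bigr)\frac{8}{45}\cdot\frac{q^3ND}{g^2}.
\]
The inequality $z(1-z)^3\le27/256$, applied at $z=g/(2N)\in(0,1)$, gives $q^3\le27N/(128g)$. So the contribution is at most
\[
\bigl(1+O(\delta\log g)\bigr)\frac{3}{40g^3}\cdot\frac{N^2D}{2}.
\]
By \eqref{eq:Nprime}, $N^2D\le(1-2\delta)^{-2}\sum_{k=s}^tN_k^2(y_k-y_{k-1})$. We sum over the active blocks and average over $\sigma$, so that each $k$ is counted at most $1+3\delta$ times in expectation. This gives
\[
\E[\ALG]-\OPT\le\bigl(1+O(\delta\log g)\bigr)\frac3{40g^3}\sum_{k=1}^n\frac{N_k^2}{2}(y_k-y_{k-1}).
\]
The last sum equals $\frac12\|m\|^2\le\OPT$, which proves the consistency bound. For large $g$ it also proves the robustness bound when $x=y$.

\paragraph{Robustness.}
Let $x\ne y$ and fix any $\sigma$. Let $K$ be the first job with $x_K\ne y_K$. No job after $K$ gets a turn, and the turn of a job $k\le K$ lasts at most $z_k=\min\{x_k,y_k\}$. Define
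\[
m_1(h)=|\{k\le K:z_k>h\}|,\qquad m_2(h)=|\{k>K:x_k>h\}|.
\]
Since $m\ge m_1+m_2$, equation \eqref{eq:opt} gives
\begin{equation}\label{eq:split}
\OPT\ge\frac12\int_0^\infty\bigl(m_1^2+m_1+m_2^2\bigr).
\end{equation}

Call a job $k\le K$ \emph{early} if $N_K\le(1-2/g)N_k$, and \emph{late} otherwise. The late jobs form an interval $\{k_0,\dots,K\}$ and satisfy
\begin{equation}\label{eq:late}
\ln N_K\le\ln N_k<\ln N_K+\eta .
\end{equation}
For $0\le h<y_{k_0-1}$, let $\kappa(h)$ be the job $k$ with $y_{k-1}\le h<y_k$. This job is early. The jobs $\kappa(h),\dots,K-1$ are all counted by $m_1(h)$, so
\begin{equation}\label{eq:early}
m_1(h)\ge K-\kappa(h)=N_{\kappa(h)}-N_K\ge\frac2gN_{\kappa(h)} .
\end{equation}
We split the schedule into turns, probes, and the final round-robin phase.

\medskip\noindent\emph{Cost of the turns.}
At most $N_k$ jobs are unfinished during the turn of $k$. So the turns cost at most
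\[
\sum_{k\le K}N_kz_k\,\mathbf 1[k\text{ gets its turn}]
=\int_0^{y_K}\ \sum_{k\le K:\ z_k>h}N_k\,\mathbf 1[k\text{ gets its turn}]\ dh .
\]
For $h<y_{k_0-1}$, every $k$ in the inner sum is at least $\kappa(h)$. By \eqref{eq:early}, the integrand is at most $N_{\kappa(h)}m_1(h)\le\frac g2m_1(h)^2$.

The remaining levels form the interval $I=[y_{k_0-1},y_K)$, and at these levels only late jobs appear in the inner sum. Suppose $I$ is non-empty. Let $B=B_i$, where $\sigma+i\delta\le\ln N_K<\sigma+(i+1)\delta$. By \eqref{eq:late}, $B$ contains every late job. Hence $D\ge|I|>0$, $m_B\le m_2$, and $N_k\le N$ for late $k$. If $B$ is not active, then $N\le g/2$, and $I$ contributes at most $\frac g2\int_Im_1$. If $B$ is active, then by Lemma~\ref{lem:detect}(ii) and (iii) the expected contribution of $I$ is at most
\begin{align*}
N\Pr[B\text{ passes}]\int_Im_1
&\le\frac g2\int_Im_1+\frac{g}{1-2\delta}\,\|m_2\|\cdot\frac1{\sqrt D}\int_Im_1\\
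&\le\frac g2\int_Im_1+\frac{g}{1-2\delta}\,\|m_2\|\Bigl(\int_Im_1^2\Bigr)^{1/2}\\
&\le\frac{g}{2(1-2\delta)}\Bigl(\int_I(m_1+m_1^2)+\|m_2\|^2\Bigr).
\end{align*}
The second line uses Cauchy--Schwarz and $|I|\le D$. Adding the levels below $I$ and applying \eqref{eq:split}, we conclude that in all cases the turns have expected cost at most $\frac{g}{1-2\delta}\OPT$.

\medskip\noindent\emph{Cost of the probes.}
Only active blocks with $s\le K$ can probe, and at most $N$ jobs are unfinished during a probe. Such a block either contains a late job or consists of early jobs.
\begin{enumerate}[(i)]
\item If $B_i$ contains a late job, then by \eqref{eq:late} the number $\sigma+i\delta$ lies in the open interval $(\ln N_K-\delta-\eta,\ \ln N_K+\eta)$. Its length is at most $2\delta$, so there are at most two such blocks. The density of $\mu$ is at most $1$, so $\Pr_\mu[J=j]\le T/N'$ for each $j$. A probe lasts at most $x_J$. The expected cost for one block is thus at most $(NT/N')\sum_jx_j\le2T\,\OPT$.
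\item If the block consists of early jobs, then $\kappa(h)$ lies in the block for every $h\in[y_{s-1},y_t)$. By \eqref{eq:Nprime} and \eqref{eq:early}, $N\le2N_{\kappa(h)}\le g\,m_1(h)$ for these $h$. So the probe costs at most
\[
\frac{NDT}{g^2}\le\frac Tg\int_{y_{s-1}}^{y_t}m_1 .
\]
Each level is covered by at most two blocks, and $\int_0^\infty m_1\le\sum_jx_j\le\OPT$. Together these probes cost at most $2\delta\,\OPT$.
\end{enumerate}

\noindent\emph{Cost of round-robin.}
The last phase costs exactly what round-robin costs on the instance of remaining sizes. Round-robin is $2$-competitive~\cite{MPT}, and the optimum is monotone in the sizes by \eqref{eq:opt}. So this cost is at most $2\,\OPT$.

\medskip
Adding the three parts and using $\delta\le1/10$ and $\sqrt g\ge10$, we obtain
\[
\E[\ALG]\le\Bigl(\frac g{1-2\delta}+4\sqrt g+2\delta+2\Bigr)\OPT\le(g+7\sqrt g)\,\OPT .
\]
This holds for every $\sigma$, which completes the proof of Lemma~\ref{lem:upper}.\qed

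\section{Comparison with Previous Bounds}\label{apx:compare}
\paragraph{The deterministic optimum.}
Let $\gamma>2$, $\alpha=\gamma/(\gamma+2)$ and $z=(\gamma+2)/\gamma^2<1$. All terms of the binomial series of $1-(1-z)^\alpha$ are positive. Keeping the first three in \eqref{eq:det} gives
\[
c(\gamma)-1\ge\frac1{\gamma^2}\Bigl(1+\frac{\gamma+4}{3\gamma^2}\Bigr)=\frac3{\gamma^3}+\frac{(3\gamma-2)(\gamma-2)}{3\gamma^4}.
\]
Therefore
\[
c(\gamma)-1>\frac{8}{e\gamma^3}>\frac{4\rho}{\gamma^2}\ge\frac{\rho}{(\gamma-1)^2},
\]
so Theorems~\ref{thm:size} and~\ref{thm:ord} both improve on every deterministic algorithm.

\paragraph{The previous randomized bound.}
Let $\gamma=2+r$. Applying Cauchy--Schwarz to the integral in \eqref{eq:rt},
\[
\varepsilon(r)\ge\frac{\bigl(\int_0^1v^2\,dv\bigr)^2}{\int_0^1v^2(v^2+3rv+r^2)\,dv}=\frac1{3r^2+6.75r+1.8}>\frac1{3.2(r+1)^2}>\frac{\rho}{(\gamma-1)^2}.
\]
The first strict inequality holds because $0.2r^2-0.35r+1.4>0$, and the second because $\rho<0.308<1/3.2$.

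\end{document}
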